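# Nested Accumulations of False Switch Points in Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation regularization is used to guess the switching structure that the Switch Point Algorithm needs as input. We show that the penalty can create infinitely many false switch points, even for a convex problem whose optimal control has a single jump.

The problems considered have $m$ controls, a constant input matrix, an integral cost, and a unique optimal control of bounded variation. This control ends with an interior singular arc of order one, along which every component has nonzero slope. For a small penalty weight $\rho$, the false jumps near the terminal time lie in a layer of width $O(\rho^{1/4})$. Under a generic nondegeneracy condition, they accumulate at most $(m-1)$-fold.

When the controls are weakly and generically coupled, we determine all these jumps: they are the nodes of an explicit forest. With the controls oriented to be increasing, the forest is finite if and only if every coupling is negative. If every coupling is positive, then the bound $m-1$ is attained, and the number of jumps larger than $\gamma\rho^{1/4}$ has the exact order $\log^{m-1}(1/\gamma)$ as $\gamma\to0$.

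## 1. Introduction

This paper concerns control problems of the form

$$
\min\ F(u)=\int_0^T L(x(t))\,dt\quad\text{subject to}\quad \dot x=g(x)+Bu,\quad x(0)=x_0,\quad u(t)\in[-1,1]^m. \tag{1.1}
$$

Here $L$ and $g$ are of class $C^3$, $B$ is a constant matrix, and the trajectories of all feasible controls are assumed to exist on $[0,T]$ and to be uniformly bounded. Dependence on time can be included by adding a state.

Put $H(x,p)=L(x)+p\,g(x)$, where $p$ is a row vector. The costate and the switching function of a feasible control are given by

$$
\dot p=-\nabla_xH(x,p),\qquad p(T)=0,\qquad S=(pB)^{\mathsf T}.
$$

The function $S$ is the gradient of $F$. The control is absent from $\dot S$, and a second differentiation gives

$$
\ddot S=\Psi(x,p)-R(x,p)u,\qquad R=B^{\mathsf T}\nabla^2_{xx}H\,B, \tag{1.2}
$$

where $\Psi$ and $R$ are $C^1$. An interval on which $S=0$ and $R$ is positive definite is a singular arc of order one. There the control is the feedback $u=\phi(x,p)$, where $\phi=R^{-1}\Psi$.

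The Switch Point Algorithm of Aghaee and Hager [1] optimizes over the finitely many times at which the control passes from one feedback law to another. The number and the approximate positions of these times must be supplied. In [1, Sect. 5] they are read off from an Euler discretization of

$$
\min\ F(u)+\rho V(u),\qquad V(u)=\sum_{i=1}^m \operatorname{TV}(u_i), \tag{1.3}
$$

with the constraints of (1.1). A natural way to strengthen [1] would be to prove that, for small $\rho>0$, a minimizer of (1.3) has the same number of jumps as the optimal control, or at least a finite number. We show that no such theorem holds, and we find the extent of the failure on a terminal singular arc.

Assume that the optimal control $u^*$ is unique, has bounded variation, and ends with an interior singular arc of order one on which every $\dot u_i^*$ is nonzero. Orient the controls so that $\dot u_i^*>0$. Near $T$ the optimal control has no jumps. For all small $\rho$, every minimizer of (1.3) has the following properties there.

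1. It obeys the singular feedback exactly, except in a terminal layer of width $O(\rho^{1/4})$ (Theorem 2.3).
2. For generic values of $R$ and $\dot u^*$ at $T$, its jump set has accumulation order at most $m-1$ (Theorem 3.3). Order one means that the jumps accumulate, order two that the accumulation points accumulate, and so on.
3. If $R$ at $T$ is a small generic perturbation of a diagonal matrix and $\dot u^*(T)$ is generic, then a finite recursive rule lists all the jumps and gives their positions and sizes to leading order (Theorem 4.3). The list is infinite exactly when some off-diagonal entry of $R$ is positive. When all are positive, the accumulation order equals $m-1$ (Corollary 4.4).

The mechanism is as follows. Suppose that $u_j$ jumps upward while $u_i$ is singular. By (1.2), $u_i$ remains singular only if it also jumps, in the direction opposite to the sign of $R_{ij}$. When $R_{ij}<0$, this jump is upward and costs no extra variation. When $R_{ij}>0$, the minimizer instead holds $u_i$ constant on a short interval. Both ends of that plateau are jumps of $u_i$, and they disturb the remaining controls in the same way.

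We now review earlier work. Caponigro, Ghezzi, Piccoli, and Trélat [7] introduced the total variation penalty as a remedy for chattering and proved convergence of the optimal values. It is applied to singular problems in [1, 2], and a variant is one of the comparison methods in [9]. In [7], chattering means infinite variation. The controls found here have finite variation, so there is no conflict with the theorems of [7]. In image denoising, the penalty creates no new jumps [8]. The difference in (1.3) is that the cost sees the control only after an integration.

The classical causes of infinitely many switches are singular arcs of even order [11, 14], including their multi-input versions [12], and state constraints of third order [13]. Neither is present in our setting. Boarotto and Sigalotti [5], and later Boarotto, Chitour, and Sigalotti [4], bound the order of iterated accumulations for generic control-affine systems without a penalty. Their idea that each level of accumulation forces a further relation is used in Section 3. The sharp bound for their problem is a different question, which we do not address. We know of no earlier example in which a total variation penalty creates iterated accumulations.

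Two further ingredients are borrowed. Optimality for a total variation penalty is expressed as a bound on an integrated gradient, as in [10]. Here this produces a system of fourth-order obstacle problems, whose scalar prototype is studied in [6]. Compact support is proved by an energy method of the kind used by Bernis [3], combined with De Giorgi's iteration.

Section 2 derives the obstacle system, Section 3 proves the upper bound, and Section 4 constructs the forest. Section 5 gives a convex test problem and the consequence for the Euler scheme.

**Notation and Terminology.** For a set $\mathcal J\subset\mathbb R$, let $\mathcal J^{(0)}=\mathcal J$, and let $\mathcal J^{(k+1)}$ be the set of accumulation points of $\mathcal J^{(k)}$. The *accumulation order* of $\mathcal J$ is the largest $k$ with $\mathcal J^{(k)}\neq\emptyset$.

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $w_I$ and $R_{II}$ are restrictions to an index set $I$. For a measure $\mu$, the positive and negative parts are $\mu^\pm$, and $\|\mu\|$ is the total variation, summed over components. A function is identified with the measure having that density. A solution of a fourth-order equation is a $C^2$ function whose fourth distributional derivative is a finite measure. Its third derivative therefore has one-sided limits.

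## 2. Terminal Layer

The first lemma shows that a bounded solution of the obstacle system vanishes away from the boundary.

**Lemma 2.1.** *For each $\kappa\ge1$ there is $r=r(\kappa,m)$ with the following property. Suppose that $w:[-r,r]\to[0,2]^m$ satisfies $(Aw''')'=\mu-c$, where $A$ is Lipschitz and symmetric with eigenvalues in $[1/\kappa,\kappa]$, $\|A'\|\le1/r$, $c\ge\mathbf 1/\kappa$, and $w_i\mu_i\le0$ for each $i$. Then $w=0$ on $[-r/2,r/2]$.*

*Proof.* The function $v(s)=r^{-4}w(rs)$ satisfies the same equation and sign conditions on $[-1,1]$, with $\|A'\|\le1$. Let $1/2\le a<a+d\le1$, and let $Z$ be the maximum of $|v|$ on $[-a-d,a+d]$. We take $r$ large enough that $Z\le1$.

Choose a cutoff $\chi$ that equals 1 on $[-a,a]$, is supported in $(-a-d,a+d)$, and satisfies $|\chi'|\le C/d$ and $|\chi''|\le C/d^2$. Testing with $\chi^4v$ gives

$$
\int \big(A(\chi^4v)'\big)'\cdot v''+\frac1\kappa\int\chi^4|v|\le0 .
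$$

The first factor equals $\chi^4Av''+O(d^{-1}\chi^3|v'|+d^{-2}\chi^2|v|)$. Moreover,

$$
\int\chi^2|v'|^2=-\int\chi^2v\cdot v''+\frac12\int(\chi^2)''|v|^2\le CZ\|\chi^2v''\|_{L^2}+Cd^{-2}Z^2 .
$$

Young's inequality now yields $\int_{-a}^a(|v''|^2+|v|)\le Cd^{-4}Z^2$.

On an interval of length $\ell$, we have $\max|v|\le C(\ell^{-1}\|v\|_{L^1}+\ell^{3/2}\|v''\|_{L^2})$. The choice $\ell=Z^{2/5}$ shows that $|v|\le Cd^{-4}Z^{8/5}$ on $[-a,a]$. Hence the maxima $Z_k$ of $|v|$ on $|s|\le1/2+2^{-k-1}$ satisfy $Z_{k+1}\le C16^kZ_k^{8/5}$. Since $Z_0\le Cr^{-4}$, induction gives $Z_k\le16^{-5k/3}Z_0$ when $r$ is large. $\square$

Fix a symmetric positive definite matrix $R_0$, a vector $b_0$, and $\Lambda>1$. An *$\eta$-layer around $(R_0,b_0)$* is a function $w:[-\Lambda,0]\to[0,2]^m$, together with a finite vector measure $\mu$ on $(-\Lambda,0)$, such that

$$
w''''=R(s)\mu-b(s),\qquad \mu_i^+\text{ is carried by }\{w_i=0\},\qquad \mu_i^-\text{ is carried by }\{w_i=2\}, \tag{2.1}
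$$

$$
w=0\ \text{ on }[-\Lambda,1-\Lambda],\qquad w(0)=\mathbf 1,\qquad w'(0)=0. \tag{2.2}
$$

Here $R$ is symmetric and Lipschitz, and $\|R-R_0\|$, $\|R'\|$, and $|b-b_0|$ are at most $\eta$. In statements about layers, the constants $C$ depend only on $R_0$, $b_0$, and $\Lambda$.

**Lemma 2.2.** *If $\eta$ is small, then every $\eta$-layer satisfies $\|\mu\|+\sup|w'''|\le C$.*

*Proof.* Test (2.1) with $R_0^{-1}(\mathbf 1-w)$. By (2.2), the left side becomes $-\int w''\cdot R_0^{-1}w''\le0$. Since $\int(\mathbf 1-w)\cdot d\mu=\|\mu\|$, the right side is at least $(1-C\eta)\|\mu\|-C$. This bounds $\mu$, and integrating (2.1) from $-\Lambda$ bounds $w'''$. $\square$

The following hypothesis is used in all the theorems.

**Terminal Arc Regularity.** Problem (1.1) has a unique optimal control $u^*$, and $V(u^*)<\infty$. On some interval $[t_0,T]$ with $t_0<T$, the switching function vanishes, $R(x^*,p^*)$ is positive definite, and the $C^1$ function $u^*=\phi(x^*,p^*)$ satisfies $|u_i^*|<1$ and $\dot u_i^*\neq0$ for every $i$.

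Replacing $u_i$ by $-u_i$ where necessary, we assume that $\dot u_i^*>0$. Define

$$
R_*=R(x^*(T),p^*(T)),\qquad c_*=\dot u^*(T),\qquad b_*=R_*c_* .
$$

Fix $t_1\in(t_0,T)$. Problem (1.3) has a minimizer by Helly's selection theorem. For any such minimizer, $\mathcal J_\rho$ denotes its set of jump points in $(t_1,T)$.

**Theorem 2.3.** *Under Terminal Arc Regularity, there are constants $\Lambda$ and $C$ such that the following holds for each $\eta>0$ and all sufficiently small $\rho$. Every minimizer $u$ of (1.3), with state $x$, costate $p$, and switching function $S$, satisfies $u=\phi(x,p)$ on $(t_1,T-(\Lambda-1)\rho^{1/4})$. Its variation on $(T-\Lambda\rho^{1/4},T)$ is at most $C\rho^{1/4}$. Moreover,*

$$
w(s)=\mathbf 1+\frac1\rho\int_{T+\rho^{1/4}s}^TS(t)\,dt,\qquad \mu=\frac{d}{ds}\Big[\rho^{-1/4}u(T+\rho^{1/4}s)\Big] \tag{2.3}
$$

*form an $\eta$-layer around $(R_*,b_*)$. The constant $\Lambda$ may be increased, and one value serves for all pairs $(R_*,c_*)$ in a compact set of positive definite matrices and positive vectors.*

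**Remark 2.1.** The points of $\mathcal J_\rho$ thus correspond to the atoms of $\mu$. Both times and jump sizes are scaled by $\rho^{1/4}$.

*Proof.* Let $t_2=(t_0+t_1)/2$. We first show that $u\to u^*$ uniformly on $(t_2,T)$ as $\rho\to0$.

Comparison with $u^*$ gives $V(u)\le V(u^*)$ and $F(u)\le F(u^*)+\rho V(u^*)$. By Helly's theorem and uniqueness, $u\to u^*$ in $L^1$. Partition $[0,T]$ by finitely many points of $[t_2,T)$, including $t_2$. The control $u^*$ is continuous at these points, so $V(u^*)$ is the sum of its variations on the open subintervals. Each of these variations is lower semicontinuous in $L^1$. Since $V(u)\le V(u^*)$, each converges, and the jumps of $u$ at the partition points tend to zero. On a fine partition of $[t_2,T]$, the oscillation of $u$ on each subinterval is therefore small in the limit. Together with $L^1$ convergence, this proves uniform convergence.

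It follows that $x\to x^*$ and $p\to p^*$ uniformly. On $(t_2,T)$, the control bounds are inactive, and

$$
c:=\frac d{dt}\phi(x,p)\to\dot u^*,\qquad u-\phi(x,p)\to0
$$

uniformly.

Let $\zeta(t)=-\rho^{-1}\int_t^TS$. For a finite measure $\lambda$ on $(t_2,T)$, add a small positive multiple of $\lambda((t_2,t])$ to $u_i$. The derivative of $F$ in this direction is $-\rho\int\zeta_i\,d\lambda$. Taking $\lambda$ to be a unit point mass of either sign gives $|\zeta_i|\le1$. Taking $\lambda=-du_i$ gives $\int\zeta_i\,du_i\ge\|du_i\|$ on $(t_2,T)$. Hence $\zeta_i=\pm1$ on the support of $(du_i)^\pm$.

Since $w=\mathbf 1-\zeta$, we obtain $0\le w_i\le2$ and the two support conditions in (2.1). Also $w(0)=\mathbf 1$, and $w'(0)=0$ because $p(T)=0$. By (1.2), $w'''=\rho^{-1/4}R(u-\phi)$, so

$$
(R^{-1}w''')'=\mu-c,\qquad w''''=R\mu-b,\qquad b=Rc-\dot R\,(u-\phi).
$$

Here $\dot R$ is bounded and $R'=\rho^{1/4}\dot R$. Thus $R$ and $b$ converge uniformly to $R_*$ and $b_*$ on bounded $s$-intervals, and $R'\to0$.

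Finally, $w_i\mu_i\le0$. Lemma 2.1 shows that $w$ vanishes near each point of $[t_1,T)$ whose distance from $T$ exceeds $r\rho^{1/4}$. In a fixed neighborhood of $T$, the constant $\kappa$, and hence $r$, depends only on bounds for $R_*$, $R_*^{-1}$, and $1/\min_i(c_*)_i$. Outside that neighborhood, a larger $r$ is harmless when $\rho$ is small. Take $\Lambda\ge r+1$, with the value of $r$ that applies near $T$. Where $w=0$ we have $u=\phi(x,p)$, and the variation bound follows from Lemma 2.2. $\square$

## 3. Upper Bound for the Accumulation Order

In a layer, an index $i$ is *at rest* at $s$ if $w_i(s)\in\{0,2\}$ and $w_i''(s)=0$. The set of such points is closed. At any point where $w_i\in\{0,2\}$ we have $w_i'=0$. If $i$ is not at rest there, then the point is isolated in $\{w_i\in\{0,2\}\}$. Taylor's formula and $w_i\ge0$ give

$$
w_i'''(s-)\le0\le w_i'''(s+)\qquad\text{if } w_i(s)=w_i''(s)=0. \tag{3.1}
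$$

The next two lemmas use only (2.1), the coefficient bounds, and the bound on $w'''$. They therefore remain valid after reversing time. They also remain valid after a reflection $w_i\mapsto2-w_i$, which changes the signs of $\mu_i$, $b_i$, and the entries $R_{il}=R_{li}$ with $l\ne i$.

**Lemma 3.1.** *Fix $\gamma>0$, and let $\eta$ be sufficiently small. Suppose that $w_I=w_I'=0$ at two points $y<y'$, and that, as measures on $(y,y')$,*

$$
R_{II}^{-1}\Big(b_I-\sum_{l\notin I}R_{Il}\mu_l\Big)\ge\gamma\mathbf 1 .
$$

*Then $w_I=0$ on $[y,y']$.*

*Proof.* Put $v=w_I$ and $A=R_{II}^{-1}$, and test the equations indexed by $I$ with $Av$. Since $w_i\mu_i\le0$,

$$
\int v''\cdot Av''+\int A'v'\cdot v''-\int A'v\cdot v'''\le-\gamma\int|v| .
$$

By Poincaré's inequality, the second integral is at most $C\eta\int|v''|^2$ in absolute value. By Lemma 2.2, the third is at most $C\eta\int|v|$ in absolute value. For small $\eta$ these terms are absorbed, and $v=0$. $\square$

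**Lemma 3.2.** *Suppose that $c_0=(R_0)_{II}^{-1}(b_0)_I$ has a negative component, and let $\eta$ be sufficiently small. Then there are no points $y<y'$ such that $w_I=w_I''=0$ at both, while on $(y,y')$ we have $w_i<2$ for $i\in I$ and $\mu_l=0$ for $l\notin I$.*

*Proof.* Suppose such points exist. Rescale to $v(s)=\ell^{-4}w_I(y+\ell s)$ on $[0,1]$, where $\ell=y'-y$. Drop the subscripts $I$, and keep the name $\mu\ge0$ for the rescaled measure.

By (3.1), integration of (2.1) over $(0,1)$ gives $\int R\,d\mu\le\int b$. Take the inner product with the nonnegative vector $\mu((0,1))$. Positive definiteness yields $\|\mu\|\le C$. Since $v''$ vanishes at both ends, $v'''$ has mean zero. Thus $v'''$, $v'$, and $v$ are bounded by $C$. We can write

$$
R_0^{-1}v''''+c_0=\mu+e,\qquad\|e\|\le C\eta .
$$

Put $E=\int v''\cdot R_0^{-1}v''$ and $G=\int c_0\cdot v$. Both $v_i$ and $v_i'$ vanish on the support of $\mu_i$. Testing with $v$ and with $sv'$ therefore gives

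$$
E+G=O(\eta),\qquad \tfrac32E-G=O(\eta).
$$

Hence $E=O(\eta)$. Testing the $k$-th equation with a fixed nonnegative bump now gives $(c_0)_k\ge-C\sqrt\eta$ for every $k$, a contradiction. $\square$

**Nondegeneracy.** For each nonempty index set $I$, no component of $(R_*)_{II}^{-1}(b_*)_I$ vanishes.

This condition holds for an open dense set of pairs $(R_*,c_*)$, and it always holds when $m=1$. It is unaffected by reflections.

**Theorem 3.3.** *Under Terminal Arc Regularity and Nondegeneracy, $\mathcal J_\rho^{(m)}=\emptyset$ for all sufficiently small $\rho$ and every minimizer of (1.3). In particular, $\mathcal J_\rho$ is finite when $m=1$.*

*Proof.* Let $\mathcal J$ be the set of atoms of $\mu$ in the layer (2.3). By (2.2), it stays away from both ends of $[-\Lambda,0]$. We prove that at least $k+1$ indices are at rest at each point of $\mathcal J^{(k)}$, for $k\ge1$.

Suppose that atoms accumulate at $y$, say from the right, and let $I$ be the set of indices at rest at $y$. After reflections, $w_I(y)=0$. On a small interval $U=(y,y+\omega)$, we have $w_i<2$ for $i\in I$ and $0<w_l<2$ for $l\notin I$. In particular, $\mu_l=0$ on $U$ for $l\notin I$, so $I\neq\emptyset$.

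There is no $y'\in U$ at which all of $I$ is at rest. Indeed, by Nondegeneracy, either Lemma 3.2 excludes such a point or Lemma 3.1 gives $w_I=0$ on $[y,y']$. In the second case $R_{II}\mu_I=b_I$ on $(y,y')$, so there are no atoms in that interval. Thus, at every point of $U$, the indices at rest form a proper subset of $I$.

Next, $I$ has at least two elements. Suppose that $I=\{i\}$. Each atom in $U$ is then a zero of $w_i$. If $b_i>0$, Lemma 3.1 gives $w_i=0$ between $y$ and that zero, which again rules out atoms near $y$. If $b_i<0$, then $w_i''''>0$ on $U$, and (3.1) shows that $w_i$ has no zero in $U$. By Nondegeneracy these are the only cases.

This proves the assertion for $k=1$. If $y\in\mathcal J^{(k+1)}$, then points of $\mathcal J^{(k)}$, and hence atoms, approach $y$ from one side. The proper inclusion above completes the induction. Since there are only $m$ indices, $\mathcal J^{(m)}$ is empty. $\square$

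## 4. Jump Points for Weakly Coupled Controls

We now describe the jumps completely when $R_*$ is nearly diagonal.

**Weak Coupling.** Fix a diagonal matrix $D$ with entries $D_i>0$, a vector $\beta$ with $0<\beta_1<\dots<\beta_m$, and a symmetric matrix $K$ with zero diagonal and nonzero off-diagonal entries. For each $j$, assume that the positive numbers among the ratios $K_{ij}/\beta_i$ are distinct. A problem satisfying Terminal Arc Regularity is called *$\epsilon$-coupled* if

$$
\|R_*-D-\epsilon K\|<\epsilon^2,\qquad |c_*-D^{-1}\beta|<\epsilon .
$$

For each $\epsilon>0$, these are open conditions on $(R_*,c_*)$.

The data $K$ and $\beta$ define a forest $\mathcal F$. Each node has a *type* $(j,I)$, where $j$ is an index and $I$ is a set of indices not containing $j$.

* There are $m$ roots, of types $(j,\{j+1,\dots,m\})$ for $1\le j\le m$.
* For a node of type $(j,I)$, let $P=\{i\in I:K_{ij}>0\}$. For $i\in P$, let $I_i=\{l\in I:K_{lj}/\beta_l<K_{ij}/\beta_i\}$. The node has two children for each $i\in P$, of types $(i,I_i)$ and $(i,I_i\cup\{j\})$.

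In this section, constants depend only on $D$, $K$, and $\beta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in everything else. By Theorem 2.3, for small $\rho$ an $\epsilon$-coupled problem gives a $C\epsilon$-layer around $(D,\beta)$ with

$$
R=D+\epsilon K+O(\epsilon^2),\qquad b=\beta+O(\epsilon). \tag{4.1}
$$

The length $\Lambda$ is independent of $\epsilon$. We take $\Lambda>\ell_1+1$, where $\ell_j=(72/\beta_j)^{1/4}$.

Two lemmas precede the theorem. The first compares a scalar solution with the profile

$$
\Phi_r(s)=\tfrac1{72}(r-|s|)_+^3(r+3|s|),\qquad r>0 .
$$

This function has maximum $\Phi_r(0)=r^4/72$, and $\Phi_r'''((-r)+)=r/3$. With $\delta_s$ denoting a unit point mass,

$$
\Phi_r''''=\lambda_r+\tfrac43r\,\delta_0-1,\qquad \lambda_r=\tfrac r3(\delta_{-r}+\delta_r)+1_{\{|s|>r\}} .
$$

**Lemma 4.1.** *Fix $\gamma>0$ and $0<r<\Lambda'$, and put $W=\gamma\Phi_r$. Suppose that $v\ge0$ satisfies $v''''=\lambda+\nu-\gamma+e$ on $\Omega$, where $\|e\|\le\theta$, $\lambda^+$ is carried by $\{v=0\}$, and $\lambda^-$ is carried by $\{v\ge W(0)+1\}$. Suppose also that $v-W$ and its derivative vanish at the ends of $\Omega$, and that one of the following holds:*

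*(i) $\Omega=(-\Lambda',0)$ and $\nu=0$;*

*(ii) $\Omega=(-\Lambda',\Lambda')$, and $\nu\ge0$ is carried by $[-\theta,\theta]$ and has mass within $\theta$ of $\frac43\gamma r$.*

*Let $\alpha$ be the last zero of $v$ in $[-\Lambda',0]$. Then, as $\theta\to0$ and uniformly in $v$,*

$$
\max|v-W|\to0,\qquad\alpha\to-r,\qquad v'''(\alpha+)\to\gamma r/3 .
$$

*In case (ii), the mirror statements hold for the first zero in $[0,\Lambda']$.*

*Proof.* Let $f=v-W$. Subtracting the equations and testing with $f$ gives

$$
\int (f'')^2=\int f\,d\lambda-\gamma\int f\,d\lambda_r+\Big[\int f\,d\nu-\tfrac43\gamma rf(0)\Big]+\int f\,de .
$$

The first two terms on the right are nonpositive by the support conditions. The bracket vanishes in case (i). In either case, the last two terms are at most $C\theta\|f\|_{C^1}\le C\theta\|f''\|_{L^2}$. Thus $\max|f|\le C\theta$.

Since $W>0$ on $(-r,r)$, we have $\limsup\alpha\le-r$. If $\alpha<-r-\omega$ for a fixed $\omega>0$, then $v''''=e-\gamma$ and $v=O(\theta)$ on $(-r-\omega,-r)$. Testing with a bump gives a contradiction for small $\theta$. Hence $\alpha\to-r$.

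Let $W_0$ be the polynomial that equals $W$ on $(-r,0)$. On $(\alpha,-r/2)$, we have $(v-W_0)''''=e$, so $(v-W_0)'''$ is within $\theta$ of a constant. That constant tends to zero because $v-W_0\to0$ uniformly. This proves the last limit. $\square$

By (4.1) and Lemma 2.2, case (i) applies to each $w_j$, with $\gamma=\beta_j$, $r=\ell_j$, $\lambda=R_{jj}\mu_j$, and $\theta=C\epsilon$. Here $W(0)=1$. Therefore, for small $\epsilon$, we have $w_j<2$ and $\mu\ge0$ throughout the layer. The last zero $\tau_j$ of $w_j$ satisfies

$$
\tau_j=-\ell_j+o(1),\qquad w_j'''(\tau_j+)=\beta_j\ell_j/3+o(1). \tag{4.2}
$$

A *bubble* of $w_i$ is an interval $(\alpha,\alpha')$ on which $w_i>0$ and at whose ends $w_i=0$. Let $\psi=(s-\alpha)^2(\alpha'-s)^2$. On a bubble $\mu_i=0$, and testing the $i$-th equation with $\psi$ gives

$$
0<24\int w_i=\sum_{l\neq i}\int\psi R_{il}\,d\mu_l-\int\psi b_i .
$$

Since $\psi\le(\alpha'-\alpha)^4/16$ and $\int\psi=(\alpha'-\alpha)^5/30$, it follows that

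$$
\alpha'-\alpha\le C\epsilon\sum_{l:\,K_{il}>0}\mu_l\big((\alpha,\alpha')\big). \tag{4.3}
$$

Recall also that $i$ is at rest at all but countably many zeros of $w_i$.

A *cell of type $(j,I)$* is a closed interval $Y\subset(-\Lambda,0)$, whose endpoints are not atoms of $\mu$, such that:

* $\mu_l=0$ on $Y$ for $l\notin I\cup\{j\}$;
* every $i\in I$ is at rest at both endpoints;
* $j$ is at rest at one endpoint, and $w_j>0$ at the other.

The *center* $\tau$ of the cell is the zero of $w_j$ in $Y$ nearest to the endpoint where $w_j>0$. The *mass* of the cell is $M=\mu_j(\{\tau\})$.

**Lemma 4.2.** *For sufficiently small $\epsilon$, every cell $Y$ of type $(j,I)$ has the following properties.*

*(a) $M>0$, and the limit of $|w_j'''|$ at $\tau$, from the side where $w_j>0$, is $(D_j+O(\epsilon))M$. Apart from the atom of $\mu_j$ at $\tau$, the atoms of the components of $\mu$ in $Y$ have total mass $O(\epsilon M)$.*

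*(b) $Y\setminus\{\tau\}$ contains nonoverlapping cells, one for each child of $(j,I)$. They contain every atom of $\mu$ in $Y\setminus\{\tau\}$.*

*(c) The two cells belonging to $i\in P$ lie on opposite sides of $\tau$. Their centers $\tau'$ and masses $M'$ satisfy*

$$
|\tau'-\tau|=(1+o(1))\frac{3\epsilon K_{ij}}{4\beta_i}M,\qquad M'=(1+o(1))\frac{\epsilon K_{ij}}{4D_i}M. \tag{4.4}
$$

*Proof.* Reversing time if necessary, let $Y=[y,y']$ with $w_j(y')>0$.

*Step 1: the core of the cell.* Define three points:

* $\sigma$ is the last point of $[y,\tau]$ at which $j$ is at rest;
* $s_-$ is the last point of $[y,\sigma]$ at which all of $I\cup\{j\}$ is at rest;
* $s_+$ is the first point of $[\tau,y']$ at which all of $I$ is at rest.

Put $X=[s_-,s_+]$, $\bar M=\mu_j(X)$, and $h=\epsilon\bar M$. Let $M_I=\sum_{i\in I}\mu_i(X)$.

Lemma 3.1 gives $w_{I\cup\{j\}}=0$ on $[y,s_-]$. Since $\mu_j=0$ on $(\tau,y']$, it also gives $w_I=0$ on $[s_+,y']$. By (2.1), $\mu$ has a density bounded by $C$ on $Y\setminus X$. Moreover, $w_i'''(s_--)=0$ for $i\in I\cup\{j\}$, and $w_i'''(s_++)=0$ for $i\in I$. If $s_-$ or $s_+$ is an endpoint of $Y$, this follows from (3.1), because endpoints are not atoms.

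Integrating the equations indexed by $I$ over $X$ gives $M_I\le C|X|+C\epsilon(\bar M+M_I)$. By the definition of $s_\pm$, all but countably many points of $X$ lie in a bubble, contained in $X$, of some $w_i$ with $i\in I\cup\{j\}$. Hence (4.3) gives $|X|\le C\epsilon(\bar M+M_I)$. Combining these estimates,

$$
|X|+M_I\le Ch. \tag{4.5}
$$

If $\bar M=0$, then $X=\{\tau\}$ carries no mass, and $w_j$ and its first three derivatives vanish at $\tau$. On $(\tau,y')$ we have $w_j''''\le C\epsilon-b_j<0$, which contradicts $w_j(y')>0$. Thus $h>0$.

*Step 2: concentration of $\mu_j$.* Up to a countable set, $(\sigma,\tau)$ is covered by bubbles of $w_j$. Apply (4.3) to these bubbles. Also integrate the $j$-th equation over $[s_-,\sigma)$, using (3.1) at $\sigma$. With (4.5), we obtain

$$
\tau-\sigma\le C\epsilon h,\qquad \mu_j(X\setminus[\sigma,\tau])\le Ch. \tag{4.6}
$$

*Step 3: the central bubbles.* Let $i\in P$ and $r_i=3K_{ij}/(4\beta_i)$. Extend $w_i|_X$ by zero to $\tilde w_i$, and set $v(\xi)=h^{-4}\tilde w_i(\tau+h\xi)$. This rescaling divides masses by $h$. By Step 1, $\tilde w_i''''$ is the restriction of $w_i''''$ to $X$. We split it as

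$$
\tilde w_i''''=\Big(R_{ii}\mu_i|_X+\beta_i1_{\mathbb R\setminus X}\Big)+\epsilon K_{ij}\mu_j|_{[\sigma,\tau]}-\beta_i+e .
$$

By (4.1), (4.5), and (4.6), $\|e\|\le C\epsilon h$. The first term is nonnegative and is carried by $\{\tilde w_i=0\}$. The second has mass $K_{ij}h(1+O(\epsilon))$ and is carried within distance $C\epsilon h$ of $\tau$.

Case (ii) of Lemma 4.1 therefore applies to $v$ on a fixed interval, with $\gamma=\beta_i$, $r=r_i$, and $\theta=C\epsilon$. It shows that $w_i$ has a *central bubble* $(\alpha_i,\alpha_i')\subset X$ containing $[\sigma,\tau]$, with

$$
\begin{gathered}
\tau-\alpha_i=(r_i+o(1))h,\qquad \alpha_i'-\tau=(r_i+o(1))h,\\
|w_i'''(\alpha_i+)|=(K_{ij}/4+o(1))h,\qquad |w_i'''(\alpha_i'-)|=(K_{ij}/4+o(1))h .
\end{gathered}\tag{4.7}
$$

*Step 4: the child cells.* Let $N=I\setminus P$. Consider three families of bubbles in $X$: those of $w_j$, those of $w_l$ for $l\in N$, and the noncentral bubbles of $w_l$ for $l\in P$. Their total length is at most $C\epsilon h$. For the first two families, the sum in (4.3) does not contain $\mu_j$, so (4.5) applies. The bubbles of the third family avoid $[\sigma,\tau]$, so (4.5) and (4.6) apply.

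List $P$ as $i_1,\dots,i_q$ in order of decreasing $r_i$. Fix $\omega>0$ smaller than one third of the least gap between the numbers $0,r_{i_1},\dots,r_{i_q}$. The bound on the total length allows us to choose points $y_k<\tau<y_k'$, for $1\le k\le q$, such that:

* neither point is an atom, and their distances from $\tau$ lie between $(r_{i_k}-2\omega)h$ and $(r_{i_k}-\omega)h$;
* all of $I_{i_k}\cup\{j\}$ is at rest at $y_k$;
* all of $I_{i_k}$ is at rest at $y_k'$.

Indeed, by (4.7), the admissible windows lie inside the central bubbles of $i_1,\dots,i_k$ and outside those of $i_{k+1},\dots,i_q$.

Put $y_0=y$ and $y_0'=y'$. Then $[y_{k-1},y_k]$ is a cell of type $(i_k,I_{i_k}\cup\{j\})$ with center $\alpha_{i_k}$. Likewise, $[y_k',y_{k-1}']$ is a cell of type $(i_k,I_{i_k})$ with center $\alpha_{i_k}'$. These are exactly the children of $(j,I)$.

*Step 5: the middle interval.* Let $Y_0=[y_q,y_q']$, which is $Y$ itself if $P$ is empty. Only the indices in $N\cup\{j\}$ carry mass on $Y_0$, and all of $N$ is at rest at both ends. Since $K_{lj}<0$ for $l\in N$,

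$$
R_{NN}^{-1}(b_N-R_{Nj}\mu_j)\ge R_{NN}^{-1}b_N\ge\mathbf 1/C .
$$

Lemma 3.1 gives $w_N=0$ on $Y_0$. Hence $\mu_N=R_{NN}^{-1}(b_N-R_{Nj}\mu_j)$ there, and the $j$-th equation becomes

$$
w_j''''=(D_j+O(\epsilon))\mu_j-(\beta_j+O(\epsilon)).
$$

Testing with the function $\psi$ used for (4.3) shows that $w_j$ has no bubble in $Y_0$. Thus $w_j=0$ on $[y_q,\tau]$, and $\sigma=\tau$. The only possible atom of $\mu$ in $Y_0$ is at $\tau$, and $w_j'''(\tau+)=(D_j+O(\epsilon))M$.

By (4.6), $M=(1+O(\epsilon))\bar M>0$. Together with (4.5) and (4.6), this proves (a) and (b). Since (a) holds for every cell, we may apply it to the child cells. Combining it with (4.7) and $h=(1+O(\epsilon))\epsilon M$ gives (c). $\square$

**Theorem 4.3.** *Fix $D$, $K$, and $\beta$ as in Weak Coupling, and let $\epsilon$ be sufficiently small. For every $\epsilon$-coupled problem, all sufficiently small $\rho$, and every minimizer $u$ of (1.3), there is a bijection from the nodes of $\mathcal F$ onto $\mathcal J_\rho$ with the following properties.*

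*At the time $\tau$ assigned to a node of type $(j,I)$, the component $u_j$ jumps upward by some $M>0$, and the other components jump by $O(\epsilon M)$. For the $j$-th root,*

$$
T-\tau=(1+o(1))\Big(\frac{72\rho}{\beta_j}\Big)^{1/4},\qquad M=(1+o(1))\frac{\beta_j}{3D_j}(T-\tau).
$$

*The two children belonging to $i\in P$ lie on opposite sides of their parent, and their times and jump sizes satisfy (4.4).*

**Remark 4.1.** The terms $o(1)$ are uniform over all nodes. The forest depends only on $K$ and $\beta$, so it is unaffected by the nonlinearities of the problem and by the earlier arcs of $u^*$.

*Proof.* Fix $\omega>0$ smaller than one third of the least gap between $0,\ell_1,\dots,\ell_m$. By (4.3) and Lemma 2.2, all the bubbles in the layer have total length $O(\epsilon)$. By (4.2), we can therefore choose a point $y_j\in[-\ell_j+\omega,-\ell_j+2\omega]$ that is not an atom and at which every $i>j$ is at rest. Put $y_0=1/2-\Lambda$.

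Since $w_l>0$ on $[y_l,0]$, the interval $[y_{j-1},y_j]$ is a cell of type $(j,\{j+1,\dots,m\})$ with center $\tau_j$. These $m$ cells contain all the atoms. Their centers and masses are given by (4.2) and Lemma 4.2(a).

Repeated application of Lemma 4.2 assigns a cell to every node of $\mathcal F$, and the centers of these cells are distinct atoms. An atom that is not a center would lie in an infinite nested chain of cells. Their masses $M_n$ tend to zero by (4.4), while the mass of the atom is $O(\epsilon M_n)$ for every $n$ by Lemma 4.2(a). Hence no such atom exists.

Undoing the scaling (2.3), which leaves (4.4) unchanged, completes the proof. $\square$

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, the following statements hold.*

*(a) If every off-diagonal entry of $K$ is negative, then $\mathcal J_\rho$ has exactly $m$ points. Otherwise it is infinite.*

*(b) If every off-diagonal entry of $K$ is positive, then $\mathcal J_\rho$ has accumulation order exactly $m-1$. The number of nodes of depth at most $n$, with the roots at depth zero, is*

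$$
N_n=\sum_{l=0}^{m-1}2^l\binom m{l+1}\binom nl . \tag{4.8}
$$

*For all small $\gamma$, the number of jumps in $(t_1,T)$ of size at least $\gamma\rho^{1/4}$ lies between two positive multiples of $\log^{m-1}(1/\gamma)$. These multiples may depend on $\epsilon$, but not on $\rho$.*

*Proof.* If all couplings are negative, then the roots have no children. If $K_{ij}>0$ with $j<i$, then the $j$-th root has children. Whenever a node has children, its child of type $(i,I_i\cup\{j\})$ also has children, because $K_{ji}=K_{ij}>0$. This proves (a).

Now suppose that all couplings are positive, and call $|I|$ the size of a cell or node of type $(j,I)$. A node of size $k$ has children of sizes $0,\dots,k-1$ and $1,\dots,k$.

We claim that every cell of size $k$ meets the $k$-th derived set of the set of atoms. For $k=0$, its center is an atom. For $k\ge1$, the cell contains nonoverlapping cells of sizes $k$ and $k-1$. By iteration, it contains infinitely many nonoverlapping cells of size $k-1$. By induction, each of them meets the $(k-1)$-st derived set, and a point belongs to at most two of them. Compactness proves the claim.

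The first root has size $m-1$, so $\mathcal J_\rho^{(m-1)}\neq\emptyset$. Nondegeneracy holds for small $\epsilon$, and Theorem 3.3 gives $\mathcal J_\rho^{(m)}=\emptyset$.

Let $f_k(z)$ be the generating function, by depth, of the tree under a node of size $k$. Then $f_0=1$ and $f_k=1+z\sum_{l<k}(f_l+f_{l+1})$. Subtracting consecutive equations gives

$$
f_k(z)=\Big(\frac{1+z}{1-z}\Big)^k=\sum_l\binom kl\frac{(2z)^l}{(1-z)^l}.
$$

The coefficient of $z^n$ in $f_k/(1-z)$ is $\sum_l2^l\binom kl\binom nl$. Summing over the root sizes $k=0,\dots,m-1$ gives (4.8), a polynomial in $n$ of degree $m-1$.

Finally, by Theorem 4.3, a jump at depth $n$ has size between $C^{-1}(\epsilon/C)^n\rho^{1/4}$ and $C(C\epsilon)^n\rho^{1/4}$. Together with (4.8), this gives the last assertion. $\square$

## 5. A Convex Test Problem

Let $m\ge2$ and $T=1$. Define

$$
c_i=\frac i{m+1},\qquad r(t)=\tfrac12t^2c,\qquad K=\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id},\qquad Q=\mathrm{Id}+\epsilon K,
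$$

where $0<\epsilon<1$. Consider

$$
\begin{aligned}
\min\ &\ \frac12\int_0^1(x-r)^{\mathsf T}Q(x-r)\,dt\\
\text{s.t.}\ &\ \dot x=u,\qquad x(0)=r(\tfrac12)+\tfrac12\mathbf 1,\qquad u(t)\in[-1,1]^m .
\end{aligned}\tag{5.1}
$$

The optimal control is

$$
u^*(t)=\begin{cases}-\mathbf 1,&0\le t<1/2,\\ tc,&1/2<t\le1.\end{cases}
$$

Indeed, for this control $x-r$ is positive on $[0,1/2)$ and zero afterward. Hence $S(t)=\int_t^1Q(x-r)$ is also positive on $[0,1/2)$ and zero afterward. The minimum principle holds, and strict convexity gives optimality and uniqueness.

Problem (5.1) thus has one switch point, and it belongs to Case 1 of [1], where the singular feedback does not involve the costate. It is $\epsilon$-coupled with $D=\mathrm{Id}$ and $\beta=c$, since $R_*=Q$, $c_*=c$, and the ratios $K_{ij}/\beta_i=(m+1)/i$ for $i\neq j$ are distinct.

By Corollary 4.4, for small $\epsilon$ and all sufficiently small $\rho$, the unique minimizer $u_\rho$ of (1.3) has infinitely many false switch points near $T$, with accumulation order $m-1$. Each jump has size $(1+o(1))\epsilon/4$ times that of its parent. Table 5.1 lists the first values of (4.8).

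| Controls | Depth $0$ | Depth $\le1$ | Depth $\le2$ | Depth $\le3$ |
|---|---|---|---|---|
| $m=2$ | 2 | 4 | 6 | 8 |
| $m=3$ | 3 | 9 | 19 | 33 |
| $m=4$ | 4 | 16 | 44 | 96 |

**Table 5.1.** Number of false switch points near $T$ for (5.1), by depth in the forest.

Refining the mesh in the scheme of [1, Sect. 5] does not remove these jumps. Fix $\rho$, and let $u^N$ minimize the regularized Euler problem with $N$ mesh intervals. The Euler cost differs from $F$ by $O(1/N)$, uniformly over feasible piecewise constant controls. The mesh averages of $u_\rho$ are feasible, converge to $u_\rho$ in $L^1$, and have no greater variation. Helly's theorem, lower semicontinuity, and uniqueness then give $u^N\to u_\rho$ in $L^1$. Consequently, in any neighborhood of a false switch point, the lower limit of the oscillation of $u^N$ is at least the size of that jump.

## 6. Conclusions

Total variation regularization cannot be guaranteed to return a finite switching structure, even for a convex problem with one switch point and a singular arc of order one. Under Terminal Arc Regularity and Nondegeneracy, the false jumps near the terminal time accumulate at most $(m-1)$-fold for small $\rho$. This bound is attained on an open set of terminal data $(R_*,c_*)$.

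For weakly coupled controls, the signs of the couplings decide whether the number of false jumps is finite, and the forest gives all of them. A rule that reads switch points from the regularized control removes the false ones in $(t_1,T)$ by ignoring jumps below a sufficiently large multiple of $\rho^{1/4}$. By Theorem 4.3, no threshold of smaller order does so.

The analysis does not cover layers at interior junctions, or terminal arcs on which some $\dot u_i^*$ vanishes. The latter occurs in the problems of Jacobson and Bressan in [1]. For strong coupling, only the localization and the upper bound are proved.
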